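# A covering proof of the market structure theorem in bilevel strategic pricing

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns a market where customers choose among finitely many paths with distinct travel times, according to a value of time that ranges over a bounded interval. A theorem of Marcotte, Savard and Zhu characterizes, by inequalities between breakpoints, the paths that are optimal on an interval, at a single point, or nowhere. We give a short proof that treats necessity and sufficiency together and uses neither convexity nor chains of inequalities. Two slips in the printed statement, concerning the range of the value of time and a tie at zero, are corrected.

**Keywords:** Pricing, Bilevel programming, Product differentiation, Value of time, Market structure

---

## 1. Introduction

A firm that sets fares on a network must anticipate how its customers will divide among the available routes. In the bilevel model of Marcotte, Savard and Zhu (2009), hereafter MSZ, each customer minimizes fare plus travel time weighted by a personal value of time. Their main result, Theorem 3.1, gives necessary and sufficient conditions for a prescribed market structure to arise at given fares. It underlies their sensitivity analysis and their pricing strategy.

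The description of market segments by points of indifference is classical, both in product differentiation (Gabszewicz and Thisse 1979, Shaked and Sutton 1982) and in bicriterion traffic assignment (Leurent 1993, Dial 1996). The work lies in showing that comparisons with adjacent paths determine optimality against all paths. MSZ treat necessity and sufficiency separately, each by cases, using a three-path construction in one direction and chains of inequalities in the other. In a related equilibrium problem, Xie et al. (e-companion, Section EC.1.1) also compare adjacent paths and then extend the comparison to the others. The standard geometric alternative joins the proposed segments into a concave function and shows that it lies below every cost line. For the converse, it identifies and orders the pieces of the true lower envelope.

In this paper, we dispense with these steps. A path can be optimal only where it is no worse than its two neighbors, which confines it to an explicit interval. These intervals meet only at endpoints, and every customer has an optimal path, so the intervals must be filled. Both directions of the theorem come from this one observation. The underlying principle, that implications with exhaustive premises and exclusive conclusions can be reversed, is known as Hauber's theorem (see Hoormann 1971). Our contribution is its use here, for which we know of no precedent. The proof relies on no cited result.

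Section 2 sets out the model, Section 3 proves the theorem, and Section 4 derives its consequences for demand.

## 2. The product differentiation model

As in Section 3 of MSZ, we consider one origin-destination pair with unit demand, and use the following notation.

| Symbol | Meaning |
|---|---|
| $K$ | finite nonempty set of paths |
| $T_1$ | vector of the fares $T_a$ on the leader's arcs |
| $D_p$ | total fare of path $p$, the sum of its arc fares |
| $G_p$ | travel time of path $p$ |
| $\alpha\in[0,\alpha_{\max}]$ | value of time, with $0<\alpha_{\max}<\infty$ |
| $\psi$ | density of $\alpha$ |

Path $p$ costs a customer of type $\alpha$ the amount $c_p(\alpha)=D_p+\alpha G_p$. It is optimal on the closed set

$$
J_p=\{\alpha\in[0,\alpha_{\max}] : c_p(\alpha)\le c_q(\alpha)\ \text{ for all } q\in K\}.
$$

We keep the nondegeneracy assumption of MSZ.

**Assumption H₀** $G_p\ne G_q$ whenever $p\ne q$.

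If $p$ is slower than $q$, that is, if $G_p>G_q$, then

$$
c_p(\alpha)-c_q(\alpha)=(G_p-G_q)(\alpha-\beta_{pq}),
\qquad\text{where }\ \beta_{pq}=\frac{D_q-D_p}{G_p-G_q}. \tag{1}
$$

We call $\beta_{pq}$ the *crossing point* of the two paths.

## 3. The structure of the lower level problem

In this section, the fares are fixed.

**Definition 3.1** *A path $p$ is dominated if $J_p$ is empty, weakly undominated if $J_p$ is a single point, and strongly undominated otherwise. The market structure is the triplet formed by the sets of strongly undominated, weakly undominated and dominated paths, in that order.*

Let $(\mathcal{SU},\mathcal{WU},\mathcal D)$ be any partition of $K$ with $\mathcal{SU}\neq\emptyset$, viewed as a candidate for the market structure. We call the paths of $\mathcal{SU}$ *listed*, and label them $1,\dots,M$ so that $G_1>\dots>G_M$. The *neighbors* of a path are the next slower and the next faster listed paths, whenever they exist. An unlisted path has *rank* $k$ if exactly $k$ listed paths are slower. Its neighbors are then those of the indices $k$ and $k+1$ that belong to $\{1,\dots,M\}$.

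With the conventions $\beta_{0p}=0$ and $\beta_{p,M+1}=\alpha_{\max}$, the *breakpoints* are

$$
\alpha_k=\beta_{k,k+1},\qquad k=0,\dots,M.
$$

The next theorem is Theorem 3.1 of MSZ, with the two corrections explained in Remarks 3.1 and 3.2.

**Theorem 3.1** *Under Assumption H₀, the partition $(\mathcal{SU},\mathcal{WU},\mathcal D)$ is the market structure if and only if the following three conditions are met.*

*(i) $0=\alpha_0<\alpha_1<\dots<\alpha_M=\alpha_{\max}$.*

*(ii) Each path $j\in\mathcal D$ satisfies, according to its rank $k$,*

$$
\begin{cases}
\beta_{kj}>\alpha_k>\beta_{j,k+1} & \text{if } 0<k<M,\\
\beta_{Mj}>\alpha_{\max} & \text{if } k=M,\\
0>\beta_{j1} & \text{if } k=0.
\end{cases} \tag{2}
$$

*(iii) Each path $j\in\mathcal{WU}$ satisfies (2) with equalities in place of the inequalities.*

*In that case, $J_k=[\alpha_{k-1},\alpha_k]$ for $k=1,\dots,M$.*

**Proof.** By (1), a path can be optimal only at or after its crossing point with a slower path, and only at or before its crossing point with a faster one. Applying this to the neighbors of a listed path $k$, and to those of an unlisted path $j$ of rank $k$, gives

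$$
J_k\subseteq[\alpha_{k-1},\alpha_k],\qquad J_j\subseteq[\beta_{kj},\beta_{j,k+1}], \tag{3}
$$

where an interval with reversed endpoints is empty.

Assume either side of the equivalence. Then

$$
\text{(i) holds, and each unlisted path is optimal at no more than one point.} \tag{4}
$$

Indeed, if the partition is the market structure, the second assertion is given, and the first follows from (3) because each $J_k$ contains two points. If (i)–(iii) hold, the first is given, and the second follows from (3) because $\beta_{kj}\ge\beta_{j,k+1}$.

*Listed paths.* Some path is optimal at every $\alpha\in[0,\alpha_{\max}]$, so by (4) a listed path is optimal at all but finitely many of these points. Inside $(\alpha_{k-1},\alpha_k)$, by (i) and (3), that path can only be $k$. Since $J_k$ is closed, $J_k=[\alpha_{k-1},\alpha_k]$, and $k$ is strongly undominated.

*Unlisted paths.* Let $j$ have rank $k$. We have just shown that its neighbors are optimal at $\alpha_k$.

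- If $j$ is also optimal at $\alpha_k$, it ties with them there. By (1), relation (2) holds with equalities, and (3) gives $J_j=\{\alpha_k\}$.
- Otherwise, $j$ costs more than they do at $\alpha_k$. By (1), relation (2) holds strictly, and (3) gives $J_j=\emptyset$.

Thus (i) holds, the listed paths are strongly undominated, and an unlisted path is dominated or weakly undominated exactly when it satisfies (2) strictly or with equalities, respectively. Each side of the equivalence therefore yields the other. $\square$

**Remark 3.1** MSZ define dominance over all $\alpha\ge0$, but their conditions refer to $[0,\alpha_{\max}]$. The two ranges must agree. If $c_1=2\alpha$, $c_2=2+\alpha$ and $\alpha_{\max}=1$, both paths are strongly undominated on the half-line, yet $\alpha_1=2$ violates (i).

The half-line classification is also covered by Theorem 3.1. It suffices to take $\alpha_{\max}$ larger than every crossing point, as the assumptions of MSZ allow. Only the fastest path is optimal beyond the last crossing point, so the two classifications then coincide.

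**Remark 3.2** The printed condition (iii) mentions only the first two lines of (2). The third is needed as well: if $c_1=\alpha$ and $c_j=2\alpha$, then $j$ is weakly undominated and has rank $0$. In the first line, it is immaterial whether one or both equalities are required, because paths $k$ and $k+1$ tie at $\alpha_k$.

**Remark 3.3** The proof uses only the continuity of the costs and the sign in (1). It therefore applies unchanged to continuous nonlinear costs, provided that the paths are ordered from slow to fast and that, for each $p$ slower than $q$, there is a real number $\beta_{pq}$ such that $c_p(\alpha)-c_q(\alpha)$ has the sign of $\alpha-\beta_{pq}$ on $[0,\alpha_{\max}]$.

## 4. Sensitivity of demand

We return to affine costs, and take $\mathcal{SU}$ to be the actual set of strongly undominated paths. By Theorem 3.1, all customers but finitely many types have a unique optimal path. The flow $h_p$ is therefore $\int_{\alpha_{k-1}}^{\alpha_k}\psi$ on a listed path $p=k$, and zero on an unlisted one. This recovers Theorem 4.1 of MSZ.

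To differentiate the flow, let $p^-$ and $p^+$ be the slower and faster neighbors of $p$. Set $L=\beta_{p^-p}$ and $R=\beta_{pp^+}$, with $L=0$ or $R=\alpha_{\max}$ if the neighbor is missing. Let $\delta_{ap}$ be $1$ if arc $a$ lies on $p$, and $0$ otherwise.

**Corollary 4.1** *Let Assumption H₀ hold, let $\psi$ be continuous on $[0,\alpha_{\max}]$, and suppose that no path other than $p$ is weakly undominated at $T_1$. Then $h_p$ is Lipschitz near $T_1$, and vanishes near $T_1$ if $p$ is dominated. If $p$ is not dominated, put, for an arc $a$ of the leader,*

$$
\sigma_a=\psi(L)\,\frac{\delta_{ap^-}-\delta_{ap}}{G_{p^-}-G_p}
+\psi(R)\,\frac{\delta_{ap^+}-\delta_{ap}}{G_p-G_{p^+}},
$$

*omitting the term of a missing neighbor.*

*(i) If $p$ is strongly undominated, then $\partial h_p/\partial T_a=\sigma_a$.*

*(ii) If $p$ is weakly undominated, the right and left derivatives of $h_p$ with respect to $T_a$ are $\max\{\sigma_a,0\}$ and $\min\{\sigma_a,0\}$, respectively.*

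**Proof.** A strongly undominated path is the unique optimum at some interior point, so it remains strongly undominated under small changes of the fares. A dominated path remains dominated, by compactness of $[0,\alpha_{\max}]$. Hence the neighbors of $p$ do not change near $T_1$, and $L$ and $R$ are affine functions of the fares there.

By Theorem 3.1, either $p$ is strongly undominated, with $L<R$ and $J_p=[L,R]$, or else $L\ge R$ and $h_p=0$. Extend $\psi$ to a continuous nonnegative function on the real line. Near $T_1$ we then have

$$
h_p=\max\{0,F\},\qquad F=\int_L^R\psi(\alpha)\,d\alpha .
$$

The function $F$ is continuously differentiable, which gives the Lipschitz property, and its partial derivative in $T_a$ is $\sigma_a$. In case (i), $h_p=F$ near $T_1$. In case (ii), $F(T_1)=0$, which gives the one-sided derivatives. $\square$

In particular, $\sigma_a\le0$ if $a$ lies on $p$, and $\sigma_a\ge0$ otherwise. The corollary gives the derivatives studied in Theorem 4.2 of MSZ, with the regularity of $\psi$ made explicit. The signs printed in part (ii) of that theorem should be reversed.

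## 5. Conclusion

For finitely many paths with distinct travel times, the market structure theorem follows from two facts: an optimal path is no worse than its neighbors, and every customer has an optimal path. The first confines each path to an interval. The second forces each listed path to occupy all of its interval, after which every other path is classified by a comparison at one breakpoint.
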